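\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xd}{x^\dagger}

\title{Adaptive Convergence Rates for\\ Multi-parameter Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convergence rates multi-parameter Tikhonov regularisation can attain when the smoothness of the solution is unknown. Each regularisation term has its own distance and its own variational inequality, so that H\"older smoothness is described by a vector of exponents. The main result characterises the sets of such vectors on which a single parameter choice yields all the rates at once: the coordinates in which a vector exceeds an incomparable one may take only countably many values. Sufficiency holds in topological spaces, for non-linear and inexact operators and non-convex regularisation terms. Necessity holds for arbitrary reconstruction methods on one linear problem in Hilbert spaces. We also construct a parameter choice that adapts to any countable family of variational inequalities, and we show that in general no method adapts to uncountably many ratios of two parameters.
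\end{abstract}

\section{Introduction}

Tikhonov regularisation replaces an ill-posed equation $F(x)=y$, with data $y^\delta$ of noise level $\delta$, by the minimisation of
\[
\cS(F(x),y^\delta)+\alpha\cR(x)\;.
\]
Its accuracy is commonly analysed by means of variational inequalities \cite{Gra10,HKPS07}. If the true solution $\xd$ satisfies
\[
D(x)\le \cR(x)-\cR(\xd)+\Phi\bigl(\cS(F(x),y)\bigr)
\]
with a concave function $\Phi$ and some measure $D(x)$ of the distance to $\xd$, then the choice $\alpha\sim\delta/\Phi(\delta)$ gives an error of order $\Phi(\delta)$. Although $\Phi$ is not known in practice, nothing is lost, because the discrepancy principle gives the same rate for all $\Phi$ at once (see \cite{HM12}).

Grasmair \cite{Gra11} has extended the analysis to functionals
\[
\cS(F(x),y^\delta)+\sum_{k=1}^n\alpha_k\cR_k(x)
\]
on topological spaces. In his setting every term $\cR_k$ satisfies its own variational inequality, with its own distance $D^k$ and its own function $\Phi_k$. He ends with the observation that his estimates do not directly yield optimal rates, since there are $n$ competing distances. If all the functions $\Phi_k$ are known, there is in fact no competition: the choice $\alpha_k\sim\delta/\Phi_k(\delta)$ gives the rate $\Phi_k(\delta)$ in $D^k$ for every $k$. The question is whether this can be done without knowing them. The discrepancy principle supplies only one equation for the $n$ parameters.

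The existing results answer this question only in part. For linear equations in Hilbert spaces with quadratic terms, discrepancy principles have been analysed in \cite{FNP14,LP11}. The \emph{compensatory property}, by which a multi-parameter method performs like the best of its single-parameter counterparts, is studied in \cite{NP13} for a scheme with component-wise penalisation. The results closest to ours are those of Ito, Jin, and Takeuchi for linear operators and two convex terms. Their discrepancy principle gives a rate in one of the two Bregman distances, without control over which one \cite[Theorem~3.4]{IJT11}. Their other estimates assume a source condition for every convex combination of the terms \cite{IJT11,IJT14}. In \cite{CHZ17}, rates under variational inequalities are derived for the elastic net with a fixed ratio of the parameters.

In this paper we answer the question completely for H\"older type inequalities, where $\Phi_k(t)=ct^{\nu_k}$. Given a set $E\subset(0,1]^n$ of exponent vectors, let
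\begin{equation}\label{eq:Z}
Z(E):=\bigl\{\nu_k:\ \nu,\nu'\in E,\ 1\le i,k\le n,\ \nu_k>\nu_k',\ \nu_i<\nu_i'\bigr\}\;.
\end{equation}
We prove that, for every problem, one parameter choice gives all the rates $\delta^{\nu_k}$ for all $\nu\in E$, if and only if $Z(E)$ is at most countable. The rates can be made uniform in $\xd$, if and only if $Z(E)$ is empty. For $n=1$ both conditions always hold, in agreement with the classical theory. For $n\ge2$, one can adapt to all rational exponent vectors, but not to all real ones. One can also adapt to the diagonal $\nu_1=\dots=\nu_n$, but not to the diagonal together with any single further point.

Two further results complement this characterisation. First, for any countable family of variational inequalities, which may involve combinations of the terms and arbitrary functions $\Phi$, one parameter choice attains the rate of every inequality that happens to be true. This gives a compensatory property without linearity, convexity, or link conditions between the terms. Second, the restriction to countably many combinations cannot be removed. For every compact injective operator of infinite rank there are two equivalent Hilbert norms for which no method comes close to the best choice of two parameters.

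Several ideas in the proofs have been used elsewhere. Hypotheses are enumerated and eliminated in the limit as in \cite{Cov73,DP94}, and they are tested at coarser noise levels in the spirit of Lepski\u{\i} \cite{Lep90}. The value function of the Tikhonov functional is the main tool of \cite{IJT11}. Simplices of maximal volume play the same role as the barycentric spanners of \cite{AK08}. Two-point bounds between non-nested classes are familiar from statistics \cite{CL05}; we combine them with Baire's theorem as in the uniform boundedness principle.

\section{Preliminaries}

Let $X$ be a topological space, $Y$ a set, and $F\colon X\to Y$. Let $\cS\colon Y\times Y\to\R_{\ge0}$ vanish precisely on the diagonal, and let $\cR_1,\dots,\cR_n\colon X\to[0,+\infty]$. For $\alpha\in\R^n_{\ge0}$ we write $\alpha\cdot\cR(x):=\sum_k\alpha_k\cR_k(x)$, where $0\cdot\infty:=0$. Vectors are ordered componentwise, and $e_k$ denotes the $k$-th unit vector.

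\begin{assumption}\label{ass:basic}
The functionals $\cR_k$ and $\cS(F(\cdot),z)$, $z\in Y$, are sequentially lower semi-continuous. Every sequence on which one of the $\cR_k$ is bounded has a convergent sub-sequence. There is a point at which all the $\cR_k$ are finite.
\end{assumption}

This assumption is in force throughout. We denote the true solution by $\xd$, set $y:=F(\xd)$ and $\cS^0(x):=\cS(F(x),y)$, and require that
\begin{equation}\label{eq:min}
\cR_k(\xd)\le\cR_k(x)\qquad\text{for all $k$ and all $x$ with $F(x)=y$}\;.
\end{equation}
The value $\cR_k(\xd)=+\infty$ is allowed. Condition~\eqref{eq:min} holds if the solution is unique, and it also follows from the variational inequalities assumed in \cite{Gra11}.

Since a noise level can always be rounded up, we take it from the set $\T:=\{2^{-l}:l\in\N\}$, where $\N=\{1,2,\dots\}$. We fix a constant $s\ge1$, assumed to be known. A pair $(F^\delta,y^\delta)$ is called \emph{data of level $\delta$}, if $\cS^\delta(x):=\cS(F^\delta(x),y^\delta)$ is sequentially lower semi-continuous and
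\begin{equation}\label{eq:noise}
\cS^\delta\le s(\cS^0+\delta)\qquad\text{and}\qquad\cS^0\le s(\cS^\delta+\delta)\qquad\text{on }X\;.
\end{equation}

\begin{remark}
Conditions of this form appear in \cite{HW13}. If $\cS$ is a metric, $F^\delta=F$, and $\cS(y,y^\delta)\le\delta$, then \eqref{eq:noise} holds with $s=1$. More generally, let $\cS$ satisfy a quasi-triangle inequality with constant $s_0$, as in \cite{Gra11}. Then \eqref{eq:noise} holds with $s=2s_0$ whenever $\cS(y,y^\delta)$, $\cS(y^\delta,y)$, and $\sup_x|\cS(F^\delta(x),y)-\cS(F(x),y)|$ are at most $\delta$.
\end{remark}

For given data we define
\[
\cT(x;\alpha):=\cS^\delta(x)+\alpha\cdot\cR(x)\,,\qquad V(\alpha):=\min_{x\in X}\cT(x;\alpha)\quad\text{for }\alpha\ne0\,,
\]
and $V(0):=0$. The minimum exists by the direct method, and it is finite. When a statement is said to hold \emph{for small $\delta$}, the threshold may depend on $\xd$, but neither on the data nor on the selection of minimisers. The same applies to the symbol $O$. We abbreviate
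\[
\gamma:=s(s+2)\,,\qquad K:=(n+2)\gamma\;.
\]

\begin{definition}
Let $\lambda\in\R^n_{\ge0}\setminus\{0\}$ and $D\colon X\to[0,+\infty]$, and let $\Phi\colon\R_{\ge0}\to\R_{\ge0}$ be concave, non-decreasing, and positive on $\R_{>0}$. We say that $\xd$ satisfies the \emph{variational inequality} $(\lambda,\Phi,D)$, if
\[
D(x)+\lambda\cdot\cR(\xd)\le\lambda\cdot\cR(x)+\Phi\bigl(\cS^0(x)\bigr)\qquad\text{for all }x\in X\;.
\]
\end{definition}

The parameter vectors that are not too large for the noise level $t\in\T$ form the set
\[
\cA(t):=\Bigl\{\alpha\in\R^n_{\ge0}:\ \alpha\cdot\cR(\xd)\le\alpha\cdot\cR(x)+\tfrac1s\bigl(\cS^0(x)+t\bigr)\text{ for all }x\in X\Bigr\}\;.
\]
This set depends on $\xd$ and is therefore unknown. If $\alpha\in\cA(t)$, then $\alpha\cdot\cR(\xd)$ is finite and $\theta\alpha\in\cA(t)$ for $0\le\theta\le1$. We use the last property without further mention.

\begin{lemma}\label{le:basic}
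If $\xd$ satisfies the variational inequality $(\lambda,\Phi,D)$, then
\begin{equation}\label{eq:adm}
\frac{t}{s\Phi(t)}\,\lambda\in\cA(t)\qquad\text{for all }t\in\T\;.
\end{equation}
Moreover, for arbitrary $\xd$ and all data of level $\delta$,
\begin{align}
V(\alpha)&\le\alpha\cdot\cR(\xd)+s\delta&&\text{for }\alpha\in\R^n_{\ge0}\,,\label{eq:up}\\
V(\alpha)&\ge\alpha\cdot\cR(\xd)-2t&&\text{for }\alpha\in\cA(t),\ t\ge\delta\;.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Concavity and monotonicity imply that $\Phi(u)\le\Phi(t)(1+u/t)$, which gives \eqref{eq:adm}. Inequality \eqref{eq:up} follows from $\cS^\delta(\xd)\le s\delta$, and \eqref{eq:low} follows from $\cS^\delta\ge\cS^0/s-\delta$.
\end{proof}

\section{Parameter Choice}

In this section we construct a parameter choice from two ingredients. The first is a test that eventually discards any a--priori choice that is too large. The second merges finitely many elements of $\cA(\delta)$ into one parameter vector that does the work of all of them.

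\subsection{Construction}

An \emph{a--priori choice} is a mapping $a\colon\T\to\R^n_{\ge0}\setminus\{0\}$. Its components may tend to zero at different rates. Given data of level $\delta$, we say that $a$ \emph{passes the test}, if
\begin{equation}\label{eq:test}
\frac t\delta\,V\Bigl(\frac\delta t\,a(t)\Bigr)-V\bigl(a(t)\bigr)\le(s+2)t\qquad\text{for all }t\in\T\text{ with }t\ge\delta\;.
\end{equation}

\begin{lemma}\label{le:test}
Let $a$ be an a--priori choice.
\begin{enumerate}
\item[(a)] If $a(t)\in\cA(t)$ for all $t\ge\delta$, then $a$ passes the test for all data of level $\delta$.
\item[(b)] Let $\theta_m\colon\T\to\R_{>0}$ converge pointwise to $1$, and let $\delta_m\to0$. If, for every $m$, the choice $\theta_ma$ passes the test for some data of level $\delta_m$, then $a(t)/\gamma\in\cA(t)$ for all $t\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:up}, the first term in \eqref{eq:test} is at most $a(t)\cdot\cR(\xd)+st$. Together with \eqref{eq:low}, this proves (a).

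For (b), fix $t\in\T$ and $z\in X$ with $a(t)\cdot\cR(z)<+\infty$. Let $x_m$ minimise the Tikhonov functional for the $m$-th data and the parameter $(\delta_m/t)\theta_m(t)a(t)$. As soon as $\delta_m\le t$, we obtain from \eqref{eq:test} and \eqref{eq:noise} that
\begin{multline*}
\frac t{\delta_m}\cS^{\delta_m}(x_m)+\theta_m(t)\,a(t)\cdot\cR(x_m)\\
\le s\bigl(\cS^0(z)+\delta_m\bigr)+\theta_m(t)\,a(t)\cdot\cR(z)+(s+2)t\;.
\end{multline*}
The right hand side is bounded. Hence $\cS^{\delta_m}(x_m)\to0$, and so $\cS^0(x_m)\to0$. Since $a(t)\neq0$, one of the $\cR_k$ is bounded on $\{x_m\}$, and a sub-sequence converges to some $\bar x$. Lower semi-continuity gives $F(\bar x)=y$ and, with \eqref{eq:min},
\[
a(t)\cdot\cR(\xd)\le a(t)\cdot\cR(\bar x)\le a(t)\cdot\cR(z)+(s+2)\bigl(\cS^0(z)+t\bigr)\;.
\]
Division by $\gamma$ proves the assertion.
\end{proof}

Now let $B\subset\R^n_{\ge0}$ be finite with $0\in B\ne\{0\}$, and let $r$ be the dimension of its span. Among the simplices with $r+1$ vertices in $B$ we fix one of largest $r$-dimensional volume. We denote its barycentre by $\alpha_B$ and note that $\alpha_B\neq0$. Finally, we fix a minimiser $x_B$ of $\cT(\cdot;\alpha_B)$.

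\begin{definition}
The set $B$ is \emph{accepted}, if
\begin{equation}\label{eq:accept}
\cT(x_B;b)\le V(b)+(n+1)(s+2)\delta\qquad\text{for all }b\in B\;.
\end{equation}
\end{definition}

Thus $x_B$ has to be an almost minimiser for all the parameters in $B$. For $b=0$, condition \eqref{eq:accept} is the usual bound on the discrepancy.

\begin{lemma}\label{le:accept}
If $B\subset\cA(\delta)$, then $B$ is accepted.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_r$ be the vertices of the simplex. Every $b\in B$ can be written as $b=\sum_i\mu_iv_i$ with $\sum_i\mu_i=1$. Replacing $v_i$ by $b$ multiplies the volume by $|\mu_i|$, and therefore $|\mu_i|\le1$.

Let $J$ be the support of $\alpha_B$. It contains the supports of the $v_i$, and hence those of all $b\in B$. For $k\in J$, both $\cR_k(x_B)$ and $\cR_k(\xd)$ are finite. Consider the affine function
\[
f(b):=\cS^\delta(x_B)+\sum_{k\in J}b_k\bigl(\cR_k(x_B)-\cR_k(\xd)\bigr)+2\delta\;.
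\]
By \eqref{eq:low} we have $f(b)\ge\cT(x_B;b)-V(b)\ge0$ for $b\in B$. By \eqref{eq:up} and the minimality of $x_B$ we have $f(\alpha_B)\le(s+2)\delta$. Consequently
\[
\cT(x_B;b)-V(b)\le\sum_i\mu_if(v_i)\le\sum_if(v_i)=(r+1)f(\alpha_B)\le(n+1)(s+2)\delta\;.\qedhere
\]
\end{proof}

The next estimate does not require that $B\subset\cA(\delta)$. Vectors that have been included by mistake therefore do no harm, provided the set is accepted.

\begin{lemma}\label{le:error}
If $B$ is accepted, then
\begin{equation}\label{eq:error}
\cS^0(x_B)\le K\delta\qquad\text{and}\qquad b\cdot\cR(x_B)\le b\cdot\cR(\xd)+K\delta\quad\text{for all }b\in B\;.
\end{equation}
If, in addition, $\xd$ satisfies the variational inequality $(\lambda,\Phi,D)$ and $\beta\lambda\in B$ for some $\beta>0$, then
\begin{equation}\label{eq:error2}
D(x_B)\le K\bigl(\delta/\beta+\Phi(\delta)\bigr)\;.
\end{equation}
\end{lemma}

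\begin{proof}
From \eqref{eq:accept} and \eqref{eq:up} we obtain
\[
\cS^\delta(x_B)+b\cdot\cR(x_B)\le b\cdot\cR(\xd)+\bigl((n+2)(s+2)-2\bigr)\delta\;.
\]
This gives the second inequality in \eqref{eq:error} and, with $b=0$ and \eqref{eq:noise}, also the first. Inserting both into the variational inequality and using $\Phi(K\delta)\le K\Phi(\delta)$, we arrive at \eqref{eq:error2}.
\end{proof}

\begin{definition}\label{de:rule}
Let $\{a_j\}_{j\in\N}$ be a sequence of a--priori choices, and consider data of level $\delta=2^{-l}$. Set $B_0:=\{0\}$. For $j=1,\dots,l$ set
\[
B_j:=B_{j-1}\cup\{a_j(\delta)/\gamma\}
\]
if $a_j$ passes the test and this set is accepted, and $B_j:=B_{j-1}$ otherwise. The chosen parameter is $\alpha_{B_l}$, and the regularised solution is $x^\delta:=x_{B_l}$. If $B_l=\{0\}$, we use the parameter $(\delta,\dots,\delta)$ instead.
\end{definition}

The rule requires $O(|\log\delta|^2)$ minimisations of Tikhonov functionals, and it makes no use of any distance on $X$.

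\begin{proposition}\label{pr:main}
If $a_j(t)\in\cA(t)$ for all $t\in\T$, then for small $\delta$ the set $B_l$ is accepted and contains $a_j(\delta)/\gamma$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:test}(b) with $\theta_m=1$, each of the finitely many choices $a_i$, $i<j$, either fails the test for small $\delta$ or satisfies $a_i(t)/\gamma\in\cA(t)$ for all $t$. For small $\delta$ we thus have $l\ge j$ and $B_{j-1}\cup\{a_j(\delta)/\gamma\}\subset\cA(\delta)$. This set is accepted by Lemma~\ref{le:accept}, and $a_j$ passes the test by Lemma~\ref{le:test}(a). Hence it equals $B_j$. The later steps can only replace it by larger accepted sets.
\end{proof}

\subsection{Convergence}

Although the ratios of the chosen parameters are not controlled, every single regularisation term converges. No smoothness of $\xd$ is needed for this.

\begin{theorem}\label{th:conv}
Let $\cR_k(\xd)<+\infty$ for at least one $k$, and let the sequence $\{a_j\}$ contain the choices $t\mapsto t\,e_k/\bigl(s(1/p+qt)\bigr)$ for all $k$ and all $p,q\in\N$. Then, for any data of levels $\delta_m\to0$, every sub-sequence of $\{x^{\delta_m}\}$ has a sub-sequence converging to a solution of $F(x)=y$, and
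\[
\cR_k(x^{\delta_m})\to\cR_k(\xd)\qquad\text{for all }1\le k\le n\;.
\]
\end{theorem}

\begin{proof}
Let $\cR_k(\xd)<+\infty$ and $p\in\N$. There exists $q\in\N$ such that
\[
\cR_k(\xd)\le\cR_k(x)+1/p+q\cS^0(x)\qquad\text{for all }x\in X\;.
\]
Indeed, points violating this inequality for $q=1,2,\dots$ would have a sub-sequence converging to a solution $\bar x$ with $\cR_k(\bar x)\le\cR_k(\xd)-1/p$, contrary to \eqref{eq:min}. Now \eqref{eq:adm}, Proposition~\ref{pr:main}, and \eqref{eq:error} show that, for small $\delta$,
\[
\cS^0(x^\delta)\le K\delta\qquad\text{and}\qquad\cR_k(x^\delta)\le\cR_k(\xd)+Ks\gamma(1/p+q\delta)\;.
\]
Since $p$ was arbitrary, $\limsup_m\cR_k(x^{\delta_m})\le\cR_k(\xd)$; this is trivial if $\cR_k(\xd)=+\infty$. Assumption~\ref{ass:basic} now yields the convergent sub-sequences. Along each of them, lower semi-continuity and \eqref{eq:min} give $\liminf_m\cR_k(x^{\delta_m})\ge\cR_k(\xd)$ for all $k$.
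\end{proof}

\section{Convergence Rates}

\subsection{Countable Families}

\begin{theorem}\label{th:count}
Let $\lambda_j\in\R^n_{\ge0}\setminus\{0\}$ and $\Psi_j\colon\T\to\R_{>0}$, $j\in\N$, be arbitrary, and apply Definition~\ref{de:rule} to the choices $a_j(t):=t\lambda_j/(s\Psi_j(t))$. Whenever $\xd$ satisfies a variational inequality $(\lambda_j,\Phi,D)$ with $\Phi\le\Psi_j$ on $\T$, we have
\[
D(x^\delta)\le K(s\gamma+1)\,\Psi_j(\delta)\qquad\text{for small }\delta\;.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:adm}, Proposition~\ref{pr:main} applies to $a_j$. The estimate follows from \eqref{eq:error2} with $\beta=\delta/(s\gamma\Psi_j(\delta))$.
\end{proof}

\begin{remark}\label{re:rational}
The constant depends only on $n$ and $s$, and the same $x^\delta$ serves all the inequalities. Take for instance all rational vectors $\lambda$ and all functions $\Psi(t)=ct^v$ with rational $c,v>0$. If $\xd$ satisfies an inequality $(\lambda,ct^\nu,D)$ with rational $\lambda$ and any $c>0$, then $D(x^\delta)=O(\delta^v)$ for every $v<\nu$, and also for $v=\nu$ if $\nu$ is rational. Nothing beyond \eqref{eq:min} is assumed about the terms not occurring in $\lambda$; they may be infinite at $\xd$. If all the inequalities refer to one distance, the rule thus attains the best of their exponents. This is the compensatory property.
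\end{remark}

\subsection{H\"older Rates}

We now decide when the loss in the exponent in Remark~\ref{re:rational} can be avoided. We say that $\xd$ has \emph{smoothness $\nu\in(0,1]^n$ with constant $c>0$}, with respect to distances $D^1,\dots,D^n\colon X\to[0,+\infty]$, if
\begin{equation}\label{eq:holder}
D^k(x)+\cR_k(\xd)\le\cR_k(x)+c\,\cS^0(x)^{\nu_k}\qquad\text{for all }x\in X,\ 1\le k\le n\;.
\end{equation}
This is the H\"older case of \cite[Assumption~4.1]{Gra11}, and it implies \eqref{eq:min}. By a \emph{method} we mean any mapping that assigns an element $x^\delta\in X$ to the noise level and the data.

\begin{definition}
A set $E\subset(0,1]^n$ is \emph{attainable}, if for every problem satisfying Assumption~\ref{ass:basic} and every $s\ge1$ there is a method such that
\begin{equation}\label{eq:rates}
D^k(x^\delta)=O(\delta^{\nu_k})\qquad\text{for all }1\le k\le n
\end{equation}
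whenever $\xd$ has smoothness $\nu\in E$ with some constant. It is \emph{uniformly attainable}, if there is always a method for which, for each $\nu\in E$, the estimates \eqref{eq:rates} hold uniformly in all $\xd$ having smoothness $\nu$ with constant $1$.
\end{definition}

\begin{theorem}\label{th:main}
Let $E\subset(0,1]^n$ be any non-empty set, and define $Z(E)$ by \eqref{eq:Z}.
\begin{enumerate}
\item[(a)] $E$ is attainable, if and only if $Z(E)$ is at most countable.
\item[(b)] $E$ is uniformly attainable, if and only if $Z(E)$ is empty, that is, $E$ is totally ordered.
\end{enumerate}
If the respective condition holds, the method can be taken to be Tikhonov regularisation, with a parameter choice requiring finitely many minimisations. If it is violated, all methods fail on one fixed linear problem in Hilbert spaces with quadratic terms $\cR_k$. They fail even if the rates in \eqref{eq:rates} are multiplied by any fixed function $L\colon\T\to\R_{>0}$ satisfying $\delta^\varepsilon L(\delta)\to0$ for all $\varepsilon>0$.
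\end{theorem}

\begin{remark}
Let $n=2$. The union of $\{(v,v):0<v\le1/2\}$ and $(\Q\cap[1/2,1])^2$ is attainable, though neither countable nor totally ordered. The union of the whole diagonal and one point $(p,q)$ with $p<q$ is not attainable, because $Z(E)$ contains all $v$ with $p<v<q$. The diagonal is what the discrepancy principle with a fixed ratio of the parameters provides. On the problem mentioned in the theorem, a method that retains these rates cannot satisfy \eqref{eq:rates} for any other exponent vector.
\end{remark}

We prove sufficiency here and necessity in Section~\ref{se:exp}.

\begin{proof}[Proof of sufficiency]
Let $Z:=Z(E)$ be at most countable. By its definition,
\begin{equation}\label{eq:P}
\mu,\nu\in E,\quad\mu_k\notin Z,\quad\mu_k>\nu_k\qquad\Longrightarrow\qquad\mu\ge\nu\;.
\end{equation}
Call $\mu,\nu\in E$ equivalent, if for each $k$ either $\mu_k=\nu_k\in Z$ or neither $\mu_k$ nor $\nu_k$ lies in $Z$. There are at most countably many equivalence classes, and by \eqref{eq:P} each of them is totally ordered. Let $(E_j,c_j)$, $j\in\N$, enumerate all pairs of a class and a positive integer. For $l\in\N$ fix a finite set $E_{j,l}\subset E_j$ such that every point of $E_j$ is within $1/l$ of $E_{j,l}$ in the maximum norm. Finally, let
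\[
a_{k,v,c}(t):=\frac{t^{1-v}}{sc}\,e_k\;.
\]
Since $t<1$, this vector increases with $v$.

For data of level $\delta=2^{-l}$ we proceed as in Definition~\ref{de:rule}, with the following $j$-th step. Call $\mu\in E_{j,l}$ a \emph{candidate}, if the $n$ choices $a_{k,\mu_k,c_j}$ pass the test and the set
\[
B_{j-1}\cup\bigl\{a_{k,\mu_k,c_j}(\delta)/\gamma:1\le k\le n\bigr\}
\]
is accepted. If there are candidates, select the largest one and let $B_j$ be the corresponding set. Otherwise let $B_j:=B_{j-1}$.

Assume that $\xd$ has smoothness $\nu\in E$ with constant $c$. By \eqref{eq:adm},
\begin{equation}\label{eq:true}
a_{k,\nu_k,c}(t)\in\cA(t)\qquad\text{for all }t\in\T\text{ and all }k\;.
\end{equation}
Fix $j$ with $\nu\in E_j$ and $c_j\ge2c$. We claim that, for small $\delta$, some step $i\le j$ selects a vector $\mu$ with
\begin{equation}\label{eq:claim}
\mu_k\ge\nu_k-1/l\qquad\text{for all }k\;.
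\end{equation}
Since $\delta^{-1/l}=2$, it then follows from \eqref{eq:error2}, applied to $B_l$, that
\begin{equation}\label{eq:final}
D^k(x^\delta)\le K\bigl(s\gamma c_i\delta^{\mu_k}+c\delta^{\nu_k}\bigr)\le K\Bigl(2s\gamma\max_{i\le j}c_i+c\Bigr)\delta^{\nu_k}\,,
\end{equation}
which is \eqref{eq:rates}. For the proof of the claim we let $l\ge j$ and distinguish two cases.

Assume first that $B_{j-1}\subset\cA(\delta)$. Take $\mu\in E_{j,l}$ within $1/l$ of $\nu$. For $t\ge\delta$ we have $t^{1-\mu_k}\le2t^{1-\nu_k}$, and thus \eqref{eq:true} gives $a_{k,\mu_k,c_j}(t)\in\cA(t)$. By Lemmas~\ref{le:test}(a) and~\ref{le:accept}, $\mu$ is a candidate in step $j$. The selected vector is at least $\mu$, and so it satisfies \eqref{eq:claim}.

In the remaining case, some step $i<j$ has selected a vector $\mu$ with
\begin{equation}\label{eq:bad}
a_{k,\mu_k,c_i}(\delta)/\gamma\notin\cA(\delta)\qquad\text{for some }k\;.
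\end{equation}
Such a step may block all later ones. We show that, for small $\delta$, it can only occur with $\mu\ge\nu$, so that \eqref{eq:claim} holds already in step $i$.

Suppose the contrary. Then there are data of levels $\delta_m\to0$ and selected vectors $\mu^{(m)}\not\ge\nu$ satisfying \eqref{eq:bad}. After passing to a sub-sequence, the indices $i$ and $k$ are fixed and $v_m:=\mu^{(m)}_k$ converges to some $v$. If the $k$-th coordinate of the class $E_i$ lies in $Z$, then $v_m$ is constant. If it does not, then \eqref{eq:P} implies that $v_m\le\nu_k$. In both situations we have $v<\nu_k$, or else $v_m\le v$ for all $m$.

If $v<\nu_k$, then $a_{k,v_m,c_i}(\delta_m)\le a_{k,\nu_k,c}(\delta_m)$ for large $m$, and \eqref{eq:true} contradicts \eqref{eq:bad}. If $v_m\le v$ for all $m$, we use the fact that the choices $a_{k,v_m,c_i}$ have passed the test. Lemma~\ref{le:test}(b) with $\theta_m(t)=t^{v-v_m}$ gives $a_{k,v,c_i}(t)/\gamma\in\cA(t)$ for all $t$. Since $a_{k,v_m,c_i}\le a_{k,v,c_i}$, this again contradicts \eqref{eq:bad}. The claim is proved, and with it the sufficiency in (a).

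If $Z$ is empty, then $E$ is the only class, and we start the enumeration with $(E,2)$. For $c=1$ we can take $j=1$. Then the first case always applies, and \eqref{eq:final} holds for all $\delta\in\T$ with the constant $K(4s\gamma+1)$. This proves the sufficiency in (b).
\end{proof}

\section{Lower Bounds}

In this section $X$ and $Y$ are real Hilbert spaces, $F$ is bounded, linear, injective, and known exactly, and $\cS(y,z)=\|y-z\|$. Assumption~\ref{ass:basic} refers to the weak topology; all other topological statements refer to norms. A method is an arbitrary mapping $G\colon Y\times\T\to X$. For a lower semi-continuous function $\ell\colon X\to[0,+\infty]$ we consider the error
\[
\cE_\ell(x,\delta):=\sup\bigl\{\ell\bigl(G(y^\delta,\delta)-x\bigr):\|y^\delta-Fx\|<\delta\bigr\}\;.
\]

\begin{lemma}\label{le:baire}
Let $M$ be a Banach space continuously embedded in $X$, let $\varphi\colon\T\to\R_{>0}$, and assume that $\cE_\ell(x,\delta)=O(\varphi(\delta))$ for every $x\in M$. Then the points having a neighbourhood in $M$ on which this estimate is uniform form an open and dense subset of $M$.
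\end{lemma}

\begin{proof}
The function $\cE_\ell(\cdot,\delta)$ is the supremum over $y^\delta$ of the products of $\ell(G(y^\delta,\delta)-\cdot)$ with the characteristic functions of open sets. Hence it is lower semi-continuous. The sets
\[
\bigl\{x\in M:\cE_\ell(x,\delta)\le p\varphi(\delta)\text{ for all }\delta\le1/p\bigr\}\,,\qquad p\in\N\,,
\]
are therefore closed, and they cover $M$. By Baire's theorem, the union of their interiors is dense.
\end{proof}

\subsection{Unknown Exponents}\label{se:exp}

Let $t_m:=2^{-m}$, and let $\{(p^m,\epsilon^m)\}_{m\in\N}$ be a sequence in which every element of $(\Q\cap(0,1])^n\times\{0,1\}^n$ occurs infinitely often. Let $X$ be the space of all sequences of pairs $x=\{(\xi_m,\eta_m)\}_m$ with $\|x\|^2:=\sum_m(\xi_m^2+t_m\eta_m^2)<+\infty$. Let $Y:=\ell^2(\N;\R^2)$ and
\[
Fx:=\{(\xi_m,t_m\eta_m)\}_m\,,\qquad
\cR_k(x):=\sum_m\Bigl(\xi_m^2+t_m^{p^m_k}(\eta_m-\epsilon^m_k\xi_m)^2\Bigr)\;.
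\]
Then $\|Fx\|^2\le\|x\|^2\le3\cR_k(x)$, and Assumption~\ref{ass:basic} holds. We denote by $\langle\cdot,\cdot\rangle_k$ the bilinear form of $\cR_k$ and use the distances $D^k(x):=\frac12\cR_k(x-\xd)$, which are the Bregman distances up to the factor $\frac12$. Let $X_0$ be the space of finitely supported sequences, and $Q$ the countable set of those with rational entries.

For $\nu\in(0,1]^n$ set $\theta_k:=\nu_k/(2-\nu_k)$, and let $\|x\|_\nu$ be the least $C\in[0,+\infty]$ such that
\begin{equation}\label{eq:norm}
|\langle x,h\rangle_k|\le C\,\|Fh\|^{\theta_k}\cR_k(h)^{(1-\theta_k)/2}\qquad\text{for all }h\in X_0,\ 1\le k\le n\;.
\end{equation}
Inserting the truncations of $x$ for $h$, we see that $\cR_k(x)\le3\|x\|_\nu^2$. Thus $\|\cdot\|_\nu$ is lower semi-continuous on $X$ and dominates the norm of $X$, and so its domain is a Banach space. This space contains $X_0$, because every fixed entry of $h$ is bounded by a multiple of $\min\{\|Fh\|,\cR_k(h)^{1/2}\}$. We denote by $M_\nu$ the closure of $X_0$ in it. Then $Q$ is dense in every $M_\nu$, and $M_\mu$ is continuously embedded in $M_\nu$ whenever $\mu\ge\nu$.

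By truncation, \eqref{eq:norm} extends to all $h$ with $\cR_k(h)<+\infty$. For $\xd\in M_\nu$ and such $h$, Young's inequality and the identity $2\theta_k/(1+\theta_k)=\nu_k$ give
\[
\cR_k(\xd+h)-\cR_k(\xd)=\cR_k(h)+2\langle\xd,h\rangle_k\ge\tfrac12\cR_k(h)-c\|Fh\|^{\nu_k}\;.
\]
Hence every $\xd\in M_\nu$ has smoothness $\nu$, and one can take $c=1$ if $\|\xd\|_\nu$ is small enough.

\begin{lemma}\label{le:two}
Let $\mu,\mu'\in(0,1]^n$ satisfy $\mu_k>\mu'_k$ and $\mu_i<\mu'_i$, let $x_0\in X_0$, and let $L$ be as in Theorem~\ref{th:main}. Then no method satisfies both
\begin{align*}
\cE_{\cR_k}(x,\delta)&=O\bigl(\delta^{\mu_k}L(\delta)\bigr)&&\text{uniformly near $x_0$ in $M_\mu$}\,,\\
\cE_{\cR_i}(x,\delta)&=O\bigl(\delta^{\mu'_i}L(\delta)\bigr)&&\text{uniformly near $x_0$ in $M_{\mu'}$}\;.
\end{align*}
\end{lemma}

\begin{proof}
Choose rational numbers $p_k\in(\mu'_k,\mu_k)$ and $p_i\in(\mu_i,\mu'_i)$, set $p_j:=1$ for all other $j$, and let $\epsilon:=e_i$. Consider one of the infinitely many $m$ with $(p^m,\epsilon^m)=(p,\epsilon)$, and write $t:=t_m$. For $\omega\in\{0,1\}$ let $u^\omega\in X_0$ have the $m$-th pair $(1,\omega)$ and no other entries.

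If $h\in X_0$ has the $m$-th pair $(\xi,\eta)$, then
\[
\langle u^\omega,h\rangle_j=\xi+(\omega-\epsilon_j)\,t^{p_j}(\eta-\epsilon_j\xi)\;.
\]
Here $|\xi|\le\min\{\|Fh\|,\cR_j(h)^{1/2}\}$, and for $0<\theta\le1$ we have
\[
\begin{aligned}
t^{p_j}|\eta-\epsilon_j\xi|&\le\min\bigl\{2t^{p_j-1}\|Fh\|,\ t^{p_j/2}\cR_j(h)^{1/2}\bigr\}\\
&\le2\,t^{p_j(1+\theta)/2-\theta}\,\|Fh\|^\theta\cR_j(h)^{(1-\theta)/2}\;.
\end{aligned}
\]
The exponent of $t$ is non-negative if $p_j\ge2\theta/(1+\theta)$. Thus $\|u^\omega\|_\nu\le3$, provided that for every $j$ either $\epsilon_j=\omega$ or $p_j\ge\nu_j$. In particular, $\|u^0\|_\mu\le3$ and $\|u^1\|_{\mu'}\le3$.

Assume that both estimates hold. There is $0<r<1$, independent of $m$, such that $x:=x_0+ru^0$ and $x':=x_0+ru^1$ lie in the respective neighbourhoods. Since $\|Fx-Fx'\|=rt<t$, the element $z:=G(Fx,t)$ satisfies
\[
\cR_k(z-x)=O\bigl(t^{\mu_k}L(t)\bigr)\qquad\text{and}\qquad\cR_i(z-x')=O\bigl(t^{\mu'_i}L(t)\bigr)
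\]
as $m\to\infty$. On the other hand, writing the $m$-th pair of $z-x_0$ as $r(\xi,\eta)$, we have
\[
\cR_k(z-x)\ge r^2\bigl((\xi-1)^2+t^{p_k}\eta^2\bigr)\,,\qquad
\cR_i(z-x')\ge r^2t^{p_i}(\eta-\xi)^2\;.
\]
One of the numbers $|\xi-1|$, $|\eta|$, and $|\eta-\xi|$ is at least $1/3$. Therefore $\cR_k(z-x)\ge r^2t^{p_k}/9$ or $\cR_i(z-x')\ge r^2t^{p_i}/9$. As $p_k<\mu_k$ and $p_i<\mu'_i$, both are impossible for large $m$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}]
If $Z(E)\neq\emptyset$, then $E$ contains two incomparable vectors. Lemma~\ref{le:two} with $x_0=0$ proves the necessity in (b).

Now let $Z(E)$ be uncountable, and assume that some method satisfies
\[
\cE_{\cR_k}(x,\delta)=O\bigl(\delta^{\nu_k}L(\delta)\bigr)\qquad\text{for all }\nu\in E,\ x\in M_\nu,\ 1\le k\le n\;.
\]
Given $z\in Z(E)$, choose $\nu,\nu'\in E$, indices $k$ and $i$, and $q\in\Q$ such that
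\[
z=\nu_k>\nu'_k\qquad\text{and}\qquad\nu_i<q<\nu'_i\;.
\]
Let $\bar\nu$ be the componentwise maximum of $\nu$ and $\nu'$. Then $\bar\nu_k=z$, $\bar\nu_i=\nu'_i$, and $M_{\bar\nu}\subset M_\nu\cap M_{\nu'}$.

We apply Lemma~\ref{le:baire} twice. The estimate $\cE_{\cR_k}=O(\delta^{\nu_k}L(\delta))$ is locally uniform on an open dense set $W\subset M_\nu$. The estimate $\cE_{\cR_i}=O(\delta^{\bar\nu_i}L(\delta))$ is locally uniform on an open dense set $W'\subset M_{\bar\nu}$. The set $W\cap M_{\bar\nu}$ is open in $M_{\bar\nu}$, and it is non-empty because $W$ meets $Q$. Hence $W\cap W'$ is a non-empty open subset of $M_{\bar\nu}$, and it contains some $x_0\in Q$.

In this way we have assigned to every $z\in Z(E)$ a tuple $(k,i,q,x_0)$ from a countable set. Two values $z>\tilde z$ must share the same tuple. Let $\mu$ be the vector $\nu$ chosen for $z$, and let $\mu'$ be the vector $\bar\nu$ chosen for $\tilde z$. Then
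\[
\mu_k=z>\tilde z=\mu'_k\qquad\text{and}\qquad\mu_i<q<\mu'_i\,,
\]
and both estimates of Lemma~\ref{le:two} hold near $x_0$. This is a contradiction.
\end{proof}

\subsection{Unknown Weights}

Finally we show that the countability of the vectors $\lambda_j$ in Theorem~\ref{th:count} is essential, even for a single distance and a known exponent. Let $X$ be infinite dimensional, let $A\ge\Id$ be self-adjoint, and consider
\[
\cR_1(x)=\|x\|^2\,,\qquad\cR_2(x)=\|A^{1/2}x\|^2\,,\qquad A_w:=(1-w)\Id+wA\quad\text{for }0\le w\le1\;.
\]
Let $N_w$ be the Hilbert space of all $x$ satisfying the classical source condition $A_wx=F^*\omega$, normed by the least value of $\|\omega\|$. Expanding the square, we see that every $\xd\in N_w$ satisfies a variational inequality with $\lambda=(1-w,w)$, $D(x)=\|x-\xd\|^2$, and linear $\Phi$. Hence, given any countable set of weights $w$, Theorem~\ref{th:count} provides one parameter choice with $\|x^\delta-\xd\|=O(\sqrt\delta)$ on all the corresponding spaces $N_w$.

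\begin{theorem}\label{th:weights}
Let $\varphi\colon\T\to\R_{>0}$ satisfy $\varphi(\delta)\to0$ as $\delta\to0$. In each of the following situations, and for every method, there are at most countably many $w\in[0,1]$ such that $\cE_{\|\cdot\|}(x,\delta)=O(\varphi(\delta))$ for all $x\in N_w$.
\begin{enumerate}
\item[(a)] $F$ is any compact injective operator, $\varepsilon>0$ is arbitrary, and $A$ is a suitable operator with $\Id\le A\le(1+\varepsilon)\Id$, depending only on $F$, $\varepsilon$, and $\varphi$.
\item[(b)] $A\ge\Id$ is any self-adjoint operator with compact inverse, and $F$ is a suitable compact injective operator on $X$, depending only on $A$ and $\varphi$.
\item[(c)] $X=Y=L^2(0,1)$, $(Fx)(r)=\int_r^1x(\rho)\,d\rho$, $A$ is the multiplication by $2+\sin(e^{1/r})$, and $\varphi(\delta)|\log\delta|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a countable set $Q$ that is dense in every $N_w$, noise levels $\delta_m\to0$, and elements $x_{m,w}$ of the unit ball of $N_w$, such that for $w\ne w'$
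\begin{equation}\label{eq:pair}
\|F(x_{m,w}-x_{m,w'})\|<\delta_m\ \text{ for large }m\,,\qquad\frac{\|x_{m,w}-x_{m,w'}\|}{\varphi(\delta_m)}\to\infty\;.
\end{equation}
This suffices. Indeed, if the rate holds for uncountably many weights, then by Lemma~\ref{le:baire} there are two of them, $w\neq w'$, for which it is uniform near the same point $x_0\in Q$. For a small fixed $r>0$ and large $m$, the data $F(x_0+rx_{m,w})$ are within $\delta_m$ of $F(x_0+rx_{m,w'})$. The triangle inequality gives $r\|x_{m,w}-x_{m,w'}\|=O(\varphi(\delta_m))$, contrary to \eqref{eq:pair}.

In (a) and (b) we arrange that an orthonormal eigenbasis of $F^*F$ contains disjoint pairs $(u_m,v_m)$ spanning $A$-invariant planes, all other basis vectors being eigenvectors of $A$. Let $\sigma_m:=\|Fu_m\|$ and $\beta_m:=\langle Au_m,v_m\rangle$, and let $\kappa_m$ be the norm of $A$ on the $m$-th plane. We also arrange that $\beta_m\neq0$ and
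\begin{equation}\label{eq:blocks}
\delta_m\le2^{-m}\,,\qquad\varphi(\delta_m)\le\frac{\sigma_m|\beta_m|}{m\kappa_m^3}\,,\qquad\sigma_m\|Fv_m\|<\delta_m\;.
\end{equation}
In (a), we let $A-\Id$ be $\varepsilon$ times the orthogonal projection onto the closed span of the vectors $u_m+v_m$. Then $\beta_m=\varepsilon/2$ and $\kappa_m=1+\varepsilon$, and we obtain \eqref{eq:blocks} by choosing $u_m$, $\delta_m$, and $v_m$ recursively in this order. In (b), we take disjoint pairs $(f_m,f'_m)$ from an orthonormal eigenbasis of $A$, with different eigenvalues within each pair, and replace them by $u_m,v_m:=(f_m\pm f'_m)/\sqrt2$. We set $\sigma_m:=2^{-m}$, choose $\delta_m$, and let $F$ be diagonal in the new basis with positive entries tending to zero, where $Fu_m=\sigma_mu_m$ and $Fv_m=\delta_mv_m$.

In both cases $F^*F$ and $A_w$ map the linear span of the basis onto itself. Hence the set $Q$ of finite rational combinations of basis vectors is dense in every $N_w$. With $d_m:=\langle Av_m,v_m\rangle\in[1,\kappa_m]$ define
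\[
g_m(w):=\frac{w\beta_m}{1-w+wd_m}\,,\qquad x_{m,w}:=\frac{\sigma_m}{\kappa_m}\bigl(u_m-g_m(w)v_m\bigr)\;.
\]
Then $A_w(u_m-g_m(w)v_m)=cu_m$ with $0<c\le\kappa_m$. Since $\sigma_mu_m=F^*(Fu_m/\sigma_m)$, the element $x_{m,w}$ lies in the unit ball of $N_w$. Moreover
\[
\frac{|\beta_m|\,|w-w'|}{\kappa_m^2}\le|g_m(w)-g_m(w')|\le|\beta_m|\le\kappa_m\,,
\]
and so \eqref{eq:pair} follows from \eqref{eq:blocks}.

In (c), $A_w$ is the multiplication by $p_w(e^{1/r})$ with $p_w(u):=1+w(1+\sin u)$. The space $N_w$ consists of all $x$ for which $A_wx$ lies in $H^1(0,1)$ and vanishes at $0$, and its norm is $\|(A_wx)'\|$. The functions vanishing near $0$ are dense in $N_w$, and the multiplier is smooth away from $0$. We can therefore take for $Q$ the continuous, piecewise linear functions with rational nodes and values that vanish near $0$.

Let $\psi_m$ be the symmetric hat function on $[1/(2m),1/m]$ with $\|\psi_m'\|=1$; then $\|\psi_m\|^2=1/(48m^2)$. Choose $c_w\in[1,3]$ such that the periodic function $c_w/p_w$ has mean $1$, and set
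\[
x_{m,w}(r):=\frac{c_w\psi_m(r)}{3p_w(e^{1/r})}\,,\qquad\delta_m:=2^{-m}\;.
\]
Then $x_{m,w}$ lies in the unit ball of $N_w$, and $x_{m,w}-x_{m,w'}=\psi_m\,g(e^{1/r})$ with a continuous periodic function $g\neq0$ of mean zero. Any continuous periodic $h$ of mean zero has a bounded primitive $H$, and $h(e^{1/\rho})=-\rho^2e^{-1/\rho}\frac{d}{d\rho}H(e^{1/\rho})$. Integration by parts thus gives
\[
\sup_r\Bigl|\int_r^1\psi_m(\rho)^j\,h(e^{1/\rho})\,d\rho\Bigr|=O(e^{-m})\qquad\text{for }j=1,2\;.
\]
With $j=1$ and $h=g$ we obtain $\|F(x_{m,w}-x_{m,w'})\|=O(e^{-m})$. With $j=2$ and $h=g^2-\bar g$, where $\bar g>0$ is the mean of $g^2$, we obtain $\|x_{m,w}-x_{m,w'}\|^2=\bar g/(48m^2)+O(e^{-m})$. This proves \eqref{eq:pair}.
\end{proof}

\begin{remark}
In each of these situations, every method misses the rate $\varphi(\delta)$ at some solution for which the best pair of parameters gives the rate $\sqrt\delta$. Part (b) includes the standard combination of an $L^2$ term and an $H^1$ term on an interval. Thus an oracle inequality over all parameter vectors is impossible without a condition linking the terms to the operator. This contrasts with the prediction error under Gaussian noise, where one can select among finitely many quadratic terms at a small cost without any such condition \cite{BY19}.
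\end{remark}

\section{Conclusion}

We have characterised the sets of H\"older exponents to which multi-parameter Tikhonov regularisation can adapt in all its distances at once. The criterion is the countability of the set $Z(E)$, and for uniform rates its emptiness. The positive results need only the topological setting of \cite{Gra11} and allow for errors in the operator. The negative results apply to all reconstruction methods, so that in this generality no other method adapts to more sets of exponents than Tikhonov regularisation does.

In particular, one need not decide in advance in which distance the error is to be measured. A single convergent parameter choice attains every H\"older exponent in every distance up to an arbitrarily small loss, and every rational exponent without loss. However, the noise level below which these estimates apply necessarily depends on the solution, and in general only countably many ratios of the parameters can be covered.

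Our results concern the rates that follow from variational inequalities with a known noise level; they say nothing about rates of higher order. For special problems, for instance with commuting operators, more adaptivity may be possible than Theorem~\ref{th:main} guarantees.

\begin{thebibliography}{99}\small

\bibitem{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114, 2008.

\bibitem{BY19} P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

\bibitem{CL05} T.~T. Cai and M.~G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33:2311--2343, 2005.

\bibitem{CHZ17} D.-H. Chen, B.~Hofmann, and J.~Zou. Elastic-net regularization versus $\ell^1$-regularization for linear inverse problems with quasi-sparse solutions. \emph{Inverse Problems}, 33:015004, 2017.

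\bibitem{Cov73} T.~M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.}, 1:862--871, 1973.

\bibitem{DP94} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117, 1994.

\bibitem{FNP14} M.~Fornasier, V.~Naumova, and S.~V. Pereverzyev. Parameter choice strategies for multipenalty regularization. \emph{SIAM J. Numer. Anal.}, 52:1770--1794, 2014.

\bibitem{Gra10} M.~Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. \emph{Inverse Problems}, 26:115014, 2010.

\bibitem{Gra11} M.~Grasmair. Multi-parameter Tikhonov regularisation in topological spaces. arXiv:1109.0364, 2011.

\bibitem{HKPS07} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. \emph{Inverse Problems}, 23:987--1010, 2007.

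\bibitem{HM12} B.~Hofmann and P.~Math\'e. Parameter choice in Banach space regularization under variational inequalities. \emph{Inverse Problems}, 28:104006, 2012.

\bibitem{HW13} T.~Hohage and F.~Werner. Iteratively regularized Newton-type methods for general data misfit functionals with applications to Poisson data. \emph{Numer. Math.}, 123:745--779, 2013.

\bibitem{IJT11} K.~Ito, B.~Jin, and T.~Takeuchi. Multi-parameter Tikhonov regularization. arXiv:1102.1173, 2011.

\bibitem{IJT14} K.~Ito, B.~Jin, and T.~Takeuchi. Multi-parameter Tikhonov regularization---an augmented approach. arXiv:1306.5984, 2013.

\bibitem{Lep90} O.~V. Lepski\u{\i}. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{LP11} S.~Lu and S.~V. Pereverzev. Multi-parameter regularization and its numerical realization. \emph{Numer. Math.}, 118:1--31, 2011.

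\bibitem{NP13} V.~Naumova and S.~V. Pereverzyev. Multi-penalty regularization with a component-wise penalization. \emph{Inverse Problems}, 29:075002, 2013.

\end{thebibliography}

\end{document}
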